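\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\New}{\mathsf{N}}

\begin{document}
\title{On the optimal rates of convergence of parallelized stochastic gradient algorithms for an arbitrary allocation of the data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $p$ machines hold $n_1,\dots,n_p$ observations, $n$ in total, and that each sends one message to a center, which estimates the minimizer of a locally strongly convex expected loss. We determine the minimax quadratic error for every allocation $(n_i)$, up to constant factors. It is $\sum_{\ell\geq0}(2^{s\ell}+2^{\beta\ell}T_\ell)^{-1}$, where $T_\ell$ counts the observations held by machines of size at least $2^\ell$, and $s$, $\beta$ are the smoothness exponents of the expected gradient and of its noise. A one-pass multilevel stochastic gradient algorithm attains this rate in any Hilbert space. No protocol with $b$-bit messages does better once the dimension exceeds a multiple of $\log(nb)$. We also find the minimax distance to the efficient centralized estimate, and hence a necessary and sufficient condition for asymptotic efficiency. In particular, unbalanced allocations can keep the rate $1/n$ with a number of machines proportional to $n$, and Zipf allocations have a phase transition at exponent $1/(1+\beta)$.
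\end{abstract}

\section{Introduction}

When a sample is stored on many machines, the cheapest way to use it is to let each machine work alone and to combine the results once \cite{ZWLS}. The accuracy of this approach has mostly been studied for $p$ machines holding about $n/p$ observations each. The mean of the local $M$-estimates then keeps the centralized rate $1/n$ up to $p\approx n^{1/2}$ \cite{ZDW,RN}, and a bias correction extends the range to $p\approx n^{2/3}$ \cite{ZDW,GC}. For equal sizes and losses that only have a Lipschitz gradient, \cite{SSG} gives the best error of any one-round protocol, up to logarithmic factors in fixed dimension.

\medskip
\noindent Godichon-Baggioni and Saadane \cite{GBS} observed that real allocations are far from uniform. They run an averaged stochastic gradient algorithm \cite{PJ} on each machine, weight the outputs by the sample sizes, and obtain the centralized rate and limit law when $p$ is small enough. Their bound sees the allocation only through $p$ and $n$. More recently, \cite{TJS} analyzed the same weights when one machine is larger than the others. Imbalance is usually regarded as an obstacle, and the survey \cite{Li} lists near-uniformity among the conditions for one-round methods to work. To our knowledge, the basic question has not been answered: given $n_1,\dots,n_p$, what is the best accuracy achievable in one round?

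\medskip
\noindent We answer it here. Let $s$ be the smoothness of the expected gradient and $\beta$ the H\"older exponent of the gradient noise. The classical case of a Lipschitz Hessian and Lipschitz stochastic gradients is $s=2$, $\beta=1$. The minimax quadratic error is of order
\begin{equation}\label{defR}
R:=\sum_{\ell\geq0}\frac{1}{2^{s\ell}+2^{\beta\ell}\,T_\ell},\qquad\text{where}\quad T_\ell:=\sum_{i\,:\,n_i\geq2^\ell}n_i .
\end{equation}
The upper and lower bounds match without logarithmic factors and with no condition on the allocation. The lower bound covers arbitrary local computations, arbitrary aggregation rules, and messages whose length is exponential in the dimension. A second series gives the exact order of the distance to the centralized estimate, and characterizes the allocations for which asymptotic efficiency is possible.

\medskip
\noindent Formula (\ref{defR}) shows that the usual polynomial limits on the number of machines come from the equal split. Small machines can supply most of the variance reduction. Their bias can be measured by fewer, larger machines, whose own bias is measured by still larger ones. In this way the rate $1/n$ can hold when the average machine has a bounded number of observations, and efficiency can hold with $n/p\to\infty$ arbitrarily slowly.

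\medskip
\noindent Several of our tools have known origins. The aggregation is a multilevel Monte Carlo sum \cite{Giles}, with the antithetic coupling used in \cite{BG} for empirical minimizers; see \cite{ACJJS} for a multilevel estimate built from stochastic gradient runs. In these works the run lengths are chosen by the user, whereas here they are limited by the allocation. The local algorithm combines a variance-reduced step in the spirit of \cite{FGKS} with the generalized jackknife \cite{SGO}. The lower bound develops an idea of \cite{SSG}: a machine that cannot locate the minimizer does not know which part of the loss to describe. We nest this obstruction over all scales, so that the errors of the different scales add up. We analyze it by rejection sampling, as in \cite{HJMR}, and by the information bound for the index problem (see \cite{KNR}).

\medskip
\noindent Section \ref{secdef} presents the framework and the algorithms. Section \ref{secconv} contains the assumptions and the theorems, which are applied to several allocations in Section \ref{secex}. All the theorems are proved in Section \ref{secproof}.

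\section{Framework and algorithms}\label{secdef}

\subsection{General framework and one-round protocols}

Let $H$ be a separable Hilbert space. We want to estimate the minimizer $m$ of $G(h):=\E[g(X,h)]$, $h\in H$. We assume that $\nabla_hg$ is jointly measurable and that $\Phi(h):=\nabla G(h)=\E[\nabla_hg(X,h)]$. The gradient noise is $\xi(x,h):=\nabla_hg(x,h)-\Phi(h)$, and $\Gamma$ is the Hessian of $G$ at $m$. For a random vector $V$, we write $\|V\|_r:=\E[\|V\|^r]^{1/r}$ and $\Var(V):=\|V-\E V\|_2^2$.

Machine $i\in\{1,\dots,p\}$ observes $X_{i,1},\dots,X_{i,n_i}$, where $n_i\geq1$ is deterministic. All $n=n_1+\dots+n_p$ observations are independent copies of $X$. In a \emph{one-round protocol with $b$ bits}, each machine sends an element of $\{0,1\}^b$ computed from its own data, and the center computes an estimate from the $p$ messages. All parties know $g$ and the allocation, and they share a random seed independent of the data.

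Our benchmark is the first-order expansion of the efficient centralized estimates \cite{PJ},
\[
m_n^*:=m-\frac1n\sum_{i=1}^p\sum_{k=1}^{n_i}\Gamma^{-1}\xi(X_{i,k},m).
\]
Throughout, we fix
\[
\beta\in(0,1],\qquad s\geq1+\beta,\qquad q:=\lceil s\rceil-1 .
\]
The distance to $m_n^*$ will be measured by
\begin{equation}\label{defD}
D:=\sum_{\ell\geq0}\Big(1-\frac{T_\ell}{n}\Big)\Big(\frac{1}{2^{\beta\ell}n}+\frac{1}{2^{s\ell}+2^{\beta\ell}T_\ell}\Big).
\end{equation}
We will see in Lemma \ref{lemalloc} that $R\asymp1/n+D$, where $\asymp$ means equality up to constant factors.

\subsection{A local algorithm with small bias}\label{seclocal}

Let $\Pi_r$ be the projection on the centered ball of radius $r$. A step $\eta>0$ and a radius $\rho>0$, depending only on the constants in the assumptions, are fixed in Section \ref{secdec}. For an integer $a\geq1$, put $K:=\lceil\sqrt a\,\rceil$. A \emph{sweep} reads fresh batches of sizes $\lceil a/k^2\rceil$, in the order $k=K,K-1,\dots,1$. It uses at most $3a$ observations. We denote by $\widehat g_k(h)$ the mean of $\nabla_hg(\cdot,h)$ over batch $k$.

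\medskip
\noindent\textbf{Pilot estimate.} It is the output $\theta_0$ of one sweep of projected stochastic gradient:
\[
\theta_K=0,\qquad\theta_{k-1}=\Pi_1\big(\theta_k-\eta\,\widehat g_k(\theta_k)\big).
\]

\noindent\textbf{Newton correction.} Let $c_0',\dots,c_q'$ satisfy $\sum_jc_j'f(j)=f'(0)$ for all polynomials $f$ of degree at most $q$. Given $\theta\in H$, compute the mean $Z$ of $\nabla_hg(\cdot,\theta)$ over a \emph{main sample} of at least $a$ observations. Then run a new sweep,
\begin{equation}\label{newton}
v_K=0,\qquad v_{k-1}=\Pi_\rho\Big(v_k-\eta\Big(\sum_{j=0}^qc_j'\,\widehat g_k(\theta+jv_k)-Z\Big)\Big),
\end{equation}
and return $\New(\theta):=\theta-v_0$. This approximates a Newton step using gradients only.

\medskip
\noindent\textbf{Bias reduction.} Let $c_1,\dots,c_q$ satisfy $\sum_jc_jf(1/j)=f(0)$ for all polynomials $f$ of degree at most $q-1$. Let $Y^{(0)}$ be the pilot estimate. Given $q$ independent copies $V_1,\dots,V_q$ of $Y^{(t)}$, set
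\begin{equation}\label{jack}
Y^{(t+1)}:=\sum_{j=1}^qc_j\,\New\Big(\frac{V_1+\dots+V_j}{j}\Big),
\end{equation}
where the $q$ corrections use the same fresh observations. The local estimate is $Y^{(\lceil\log_2s\rceil)}$. All main samples have size $a$, except the last one, which may be larger. There is an integer $\nu=\nu(s)$ such that at most $\nu a$ observations are read before this last main sample, and at most $\nu a$ after it. For $s\leq2$, the procedure is just a pilot estimate followed by one correction.

\medskip
\noindent\textbf{Blocks.} Fix a power of two $\omega\geq4\nu$. A \emph{block of level $\ell$} is a list of $2^\ell$ observations. If $2^\ell\geq\omega$, put $a:=2^\ell/\omega$ and divide the block into a head of $\nu a$ observations, a middle of $(\omega-2\nu)a$, and a tail of $\nu a$. We denote by $Y_\ell$ the local estimate computed on the block, with the middle as last main sample. If $2^\ell<\omega$, we put $Y_\ell:=0$, and the middle is the whole block.

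\subsection{The multilevel parallelized algorithm}

Fix a level $\ell_0$ with $2^{\ell_0}\geq\omega$. Given a block of level $\ell>\ell_0$, cut its head, its middle and its tail in halves. The three first halves form a block of level $\ell-1$, and so do the three second halves. Denoting the corresponding estimates by $Y_{\ell-1}'$ and $Y_{\ell-1}''$, set
\[
\Delta_\ell:=Y_\ell-\tfrac12\big(Y_{\ell-1}'+Y_{\ell-1}''\big).
\]
For each level $\ell$, machine $i$ divides its data into $\lfloor n_i/2^\ell\rfloor$ consecutive blocks. The same data serve for all levels. Let $\overline Y_{\ell}$ and $\overline\Delta_\ell$ be the means of $Y_\ell$ and $\Delta_\ell$ over all blocks of level $\ell$ of all machines, and let
\[
\ell^*:=\max\Big\{\ell\geq0:\ T_\ell\geq\min\big(n/2,\,2^{(s-\beta)\ell}\big)\Big\}.
\]
The \emph{multilevel estimate} is
\begin{equation}\label{defhat}
\widehat m_n:=\overline Y_{\ell_0}+\sum_{\ell=\ell_0+1}^{\ell^*}\overline\Delta_\ell ,
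\end{equation}
with $\widehat m_n:=0$ if $\ell^*<\ell_0$. The algorithm makes one pass over the data and does not store them. For each of the $O(\log n)$ levels, it keeps a bounded number of vectors and evaluates a bounded number of gradients per observation. Since (\ref{defhat}) is a sum of local contributions, each machine sends a single vector. A machine that does not know the allocation can send its running sum for each level instead.

\medskip
When the data can be read several times, a symmetrized version is even closer to $m_n^*$. Take the smallest admissible $\omega$. For $n_i\geq2^\ell$, arrange the data of machine $i$ on a circle, and let $U_{i,\ell}$ be the mean of $Y_\ell$ over the $n_i$ arcs of length $2^\ell$. With $U_{i,-1}:=0$, set
\begin{equation}\label{defcheck}
\check m_n:=\sum_{\ell=0}^{\ell^*}\ \sum_{i\,:\,n_i\geq2^\ell}\frac{n_i}{T_\ell}\big(U_{i,\ell}-U_{i,\ell-1}\big).
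\end{equation}

\section{Convergence results}\label{secconv}

\subsection{Rates of convergence of the algorithms}

Let $0<\mu\leq L$. We make the following assumptions.
\begin{itemize}
\item[\textbf{(H1)}] We have $\|m\|\leq1$, $\Phi(m)=0$, and $\langle\Phi(h),h-m\rangle\geq\mu\|h-m\|^2$ for all $\|h\|\leq1$.
\item[\textbf{(H2)}] The operator $\Gamma$ is self-adjoint with spectrum in $[\mu,L]$. There are $j$-linear maps $B_j:H^j\to H$ of norm at most $L$ such that $P(x):=\Gamma x+\sum_{j=2}^qB_j(x,\dots,x)$ satisfies
\[
\|\Phi(m+x)-P(x)\|\leq L\|x\|^s\qquad\text{for all }\|x\|\leq1 .
\]
\item[\textbf{(H3)}] For all $\|x\|\leq2$, $\ \|\nabla_hg(X,m+x)\|_{2s}\leq L$.
\item[\textbf{(H4)}] For all $\|x\|\leq1$, $\ \|\xi(X,m+x)-\xi(X,m)\|_2\leq L\|x\|^\beta$.
\end{itemize}
The radius $1$ is a normalization. If $G$ is convex, the last inequality in \textbf{(H1)} follows from \textbf{(H2)} after decreasing $\mu$, so locally strongly convex objectives are covered. For $s=2$, \textbf{(H2)} and \textbf{(H3)} are local forms of the Taylor and moment conditions of \cite{GBS}. Assumption \textbf{(H4)} is a quantitative strengthening of the continuity condition used there for asymptotic normality. From now on, $C$ denotes a constant depending only on $s,\beta,\mu,L$, whose value may change from line to line.

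\begin{theo}\label{theosym}
Suppose that \textbf{(H1)} to \textbf{(H4)} hold. Then, for every allocation,
\[
\E\big[\|\check m_n-m_n^*\|^2\big]\leq C\,D\qquad\text{and}\qquad\E\big[\|\check m_n-m\|^2\big]\leq C\,R .
\]
\end{theo}

\begin{theo}\label{theorec}
Suppose that \textbf{(H1)} to \textbf{(H4)} hold. Then, for every allocation, the one-pass estimate satisfies
\[
\E\big[\|\widehat m_n-m_n^*\|^2\big]\leq\frac Cn\Big(\frac1\omega+\frac{\omega^2}{2^{\beta\ell_0}}\Big)+C\,2^{s\ell_0}D .
\]
In particular, $\E[\|\widehat m_n-m\|^2]\leq CR$ for the smallest admissible $\omega$ and $\ell_0$.
\end{theo}

\noindent\textbf{Remark:}
\begin{itemize}
\item In $\R^d$, both theorems hold with messages of $Cd\log(2n)$ bits. Indeed, each local contribution has norm at most $C\log(2n)$ by Lemma \ref{lemblock}. Rounding it to precision $n^{-2}$ moves the estimate by at most $1/n$, and $n^{-2}\leq2D$ by Lemma \ref{lemalloc}.
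\item Least squares and logistic regression with bounded data and a non-degenerate design satisfy the assumptions with $\beta=1$ and any $s\geq2$. The exponent $\beta=1/2$ is the natural one for quantile regression.
\item The geometric median of a variable $X\in H$ that is not concentrated on a line satisfies them with $\beta=1$ and $s\geq2$ as soon as $\E[\|X-m\|^{-s}]<\infty$. This is because the Taylor remainder of order $q$ of $y\mapsto y/\|y\|$, for an increment $x$, is at most $C(\|x\|/\|y\|)^s$.
\end{itemize}

\subsection{Optimality and asymptotic efficiency}

The next theorem shows that neither bound of Theorem \ref{theosym} can be improved, for any allocation.

\begin{theo}\label{theolow}
There are positive constants $c,C_0,L_0$, depending only on $s$ and $\beta$, with the following property. Take any allocation, any $b\geq1$ and any $d\geq C_0\log(2nb)$. There are a loss $g$ on $H=\R^d$ and a finite family $\mathcal P$ of laws of $X$, all satisfying \textbf{(H1)} to \textbf{(H4)} with $\mu=1/2$ and $L=L_0$, such that the output $\widetilde m$ of every one-round protocol with $b$ bits satisfies
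\[
\max_{\mathcal P}\ \E\big[\|\widetilde m-m\|^2\big]\geq c\,R\qquad\text{and}\qquad\max_{\mathcal P}\ \E\big[\|\widetilde m-m_n^*\|^2\big]\geq c\,D .
\]
\end{theo}

\noindent\textbf{Remark:}
\begin{itemize}
\item The minimax rates are therefore $R$ and $D$ in the whole range $Cd\log(2n)\leq b\leq e^{d/C_0}/(2n)$. In this range, sending Hessians or higher derivatives cannot improve on one vector per machine.
\item The hard problems are globally regular. The Hessian of $G$ has its spectrum in $[1/2,3/2]$ everywhere, the $q$-th derivative of $\Phi$ is $(s-q)$-H\"older on $\R^d$, and every $\xi(x,\cdot)$ is $\beta$-H\"older on $\R^d$. For $\beta=1$, the Hessian of every $g(x,\cdot)$ also has its spectrum in $[1/2,3/2]$. As in \textbf{(H2)}, smoothness of order $s$ concerns the expected gradient only.
\item Some condition on $d$ is needed. For $d\leq2$, convex losses with Lipschitz gradients and equal sizes, the algorithm of \cite{SSG} has error $1/n$ up to logarithmic factors, for every $p$.
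\end{itemize}

We call a sequence of estimates $\widetilde m_n$ \emph{efficient} if $n\,\E[\|\widetilde m_n-m_n^*\|^2]\to0$, uniformly over the problems satisfying \textbf{(H1)} to \textbf{(H4)} with given constants.

\begin{theo}\label{theoeff}
Consider a sequence of allocations with $n\to\infty$. If $nD\to0$, then $\check m_n$ is efficient, and so is $\widehat m_n$ for a suitable choice of $\omega$ and $\ell_0$. For any fixed problem, both then satisfy
\[
\sqrt n\,(\widetilde m_n-m)\xrightarrow{\ \mathcal L\ }\mathcal N\big(0,\Gamma^{-1}\Sigma\Gamma^{-1}\big),\qquad\Sigma:=\E\big[\xi(X,m)\otimes\xi(X,m)\big].
\]
Conversely, suppose that $nD\not\to0$, $\mu\leq1/2$ and $L\geq L_0$. Then no sequence of one-round protocols with $b_n$ bits in dimensions $d_n\geq C_0\log(2nb_n)$ is efficient.
\end{theo}

\section{Examples of allocations}\label{secex}

In this section, sums over $t$ run over the powers of two $t=2^\ell$.

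\medskip
\noindent\textbf{One or two sizes.} Let $n_2=\dots=n_p=N\leq n_1$. Then $T_\ell$ equals $n$ for $t\leq N$, $n_1$ for $N<t\leq n_1$, and $0$ beyond. Since $t^\beta n_1\leq t^s$ for $t>n_1$,
\[
R\asymp\frac1n+\sum_{t>N}\frac{1}{t^s+t^\beta n_1}\asymp\frac1n+\frac{1}{N^s+N^\beta n_1}.
\]
For the equal split, the centralized rate is thus possible exactly when $p=O(n^{1-1/s})$. For $s=2$ and $\beta=1$, one machine with $n_1\asymp p$ observations restores it, whatever $N$. By comparison, when $p\gg N$ and the local bias is of order $1/N$, sample-size weighting needs $n_1$ to be at least of order $p^2$ \cite{TJS}.

\medskip
\noindent\textbf{Zipf allocations.} Let $n_i=\lfloor(p/i)^\zeta\rfloor$, with $p\geq2$ and $\zeta\in(0,1)$. Constants may now depend on $\zeta$. We have $n\asymp p$, and a fixed proportion of the machines hold a single observation. Put $\gamma:=1/\zeta-1$. Since $n_i\geq t$ if and only if $i\leq pt^{-1/\zeta}$, we get $T_\ell\asymp nt^{-\gamma}$ for $t\leq p^\zeta$. For larger $t$, we have $T_\ell=0$ and $nt^{\beta-\gamma}=O(t^s)$. Therefore
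\[
R\asymp\sum_t\frac{1}{t^s+nt^{\beta-\gamma}}\asymp
\begin{cases}
1/n&\text{if }\zeta>1/(1+\beta),\\
(\log n)/n&\text{if }\zeta=1/(1+\beta),\\
n^{-s/(s+\gamma-\beta)}&\text{if }\zeta<1/(1+\beta).
\end{cases}
\]
The threshold does not depend on $s$, and equals $1/2$ for Lipschitz stochastic gradients. If the same $n$ observations are split as equally as possible between the same $p$ machines, then $R\asymp1$, and no protocol covered by Theorem \ref{theolow} is even uniformly consistent.

\medskip
\noindent\textbf{Efficiency with almost $n$ machines.} Let $n_i=N\lfloor(p/i)^\zeta\rfloor$, with $1/(1+\beta)<\zeta<1$, so that $p\asymp n/N$. Then $T_\ell=n$ for $t\leq N$, and $T_\ell\asymp n(N/t)^\gamma$ for $N<t\leq n_1$. As $\gamma<\beta$ and $\zeta s>1$,
\[
nD=O\Big(\sum_{t>N}t^{-\beta}(t/N)^\gamma+n\,n_1^{-s}\Big)=O\big(N^{-\beta}\big).
\]
Efficiency thus holds as soon as $N\to\infty$, however slowly.

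Very large machines are not needed for this. Cut each machine of size above $2M$ into machines of sizes between $M$ and $2M$. This leaves $T_\ell$ unchanged for $t\leq M$, so it adds $O(M^{-\beta}+nM^{-s})$ to $nD$. In the other direction, every allocation satisfies $nD\geq p/(2n)$ (Lemma \ref{lemalloc}) and $nD\geq n(2\max_in_i)^{-s}$. Hence efficiency requires $n/p\to\infty$ and $n^{-1/s}\max_in_i\to\infty$, and it can be achieved with both quantities diverging arbitrarily slowly.

\section{Proofs}\label{secproof}

\subsection{Some decompositions of the local algorithm}\label{secdec}

Put
\[
\delta:=a^{-1/2},\qquad\eta:=\frac{\mu}{(q+1)^2L^2},\qquad\lambda:=1-\frac{\eta\mu}{2}.
\]
Since $K\geq1/\delta$, we have $\lambda^K\leq C\delta^s$. We use the Marcinkiewicz--Zygmund inequality in $H$: the mean of $N$ independent copies of a centered vector $V$ has $\|\cdot\|_{2s}$-norm at most $CN^{-1/2}\|V\|_{2s}$. For batch $k$ of a sweep, $N^{-1/2}\leq k\delta$.

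For $x,v\in H$, the map $t\mapsto P(x+tv)$ is a polynomial of degree at most $q$, so $\sum_jc_j'P(x+jv)=P'(x)v$. By \textbf{(H2)}, if $\|x\|,\|v\|\leq1/(q+1)$,
\begin{equation}\label{fd}
\sum_{j=0}^qc_j'\,\Phi(m+x+jv)=P'(x)v+\mathcal R(x,v),\qquad\|\mathcal R(x,v)\|\leq C(\|x\|+\|v\|)^s,
\end{equation}
and $\|P'(x)-\Gamma\|_{op}\leq C\|x\|$. As $s>1$, we can fix $\rho\leq1/(q+1)$ such that, for $\|x\|,\|v\|\leq\rho$,
\begin{equation}\label{rho}
\|P'(x)-\Gamma\|_{op}\leq\frac\mu4\qquad\text{and}\qquad\|\mathcal R(x,v)\|\leq\frac\mu4(\|x\|+\|v\|).
\end{equation}

\begin{lem}\label{lemnewton}
There is a polynomial $Q(x)=\sum_{j=2}^qQ_j(x,\dots,x)$, with $j$-linear maps $Q_j$ of norm at most $C$, such that the following holds. Let $\theta=m+x$ be deterministic, let $r:=\|x\|$, and let $\overline\xi(h)$ be the mean of $\xi(\cdot,h)$ over the main sample. Then
\begin{align}
\|\New(\theta)-m\|_{2s}&\leq C(r+\delta),\label{n1}\\
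\|\E[\New(\theta)]-m-Q(x)\|&\leq C(r+\delta)^s,\label{n2}\\
\|\New(\theta)-m+\Gamma^{-1}\overline\xi(m)\|_2&\leq C(r+\delta)^{1+\beta}.\label{n3}
\end{align}
\end{lem}

\begin{proof}
Put $A:=P'(x)$. For $r\leq\rho$, (\ref{rho}) shows that $A$ is invertible, and
\[
x-A^{-1}P(x)=\sum_{l\geq0}\big(\Gamma^{-1}(\Gamma-A)\big)^l\,\Gamma^{-1}\sum_{j=2}^q(j-1)B_j(x,\dots,x).
\]
Let $Q$ be the sum of the terms of degree at most $q$ in $x$ in this expansion. They all have degree at least $2$. Since $q+1\geq s$,
\begin{equation}\label{defQ}
\|x-A^{-1}P(x)-Q(x)\|\leq Cr^s\qquad\text{for }r\leq\rho .
\end{equation}
If $r>\rho$, then $\|\New(\theta)-m\|\leq2r$ and $\|Q(x)\|\leq Cr^s$, and the three claims follow. We now suppose that $r\leq\rho$, and put $\varrho:=r+\delta\leq2$.

\medskip
\noindent\textbf{Bounding the iterates.} By (\ref{fd}), the vector that is projected in (\ref{newton}) is
\[
\widetilde v_{k-1}=(I-\eta A)v_k-\eta\mathcal R(x,v_k)+\eta Z-\eta\zeta_k,\qquad\zeta_k:=\sum_{j=0}^qc_j'\,(\widehat g_k-\Phi)(\theta+jv_k).
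\]
Given $v_k$, the vector $\zeta_k$ is a mean of independent centered vectors. Assumptions \textbf{(H2)} and \textbf{(H3)} give $\|\zeta_k\|_{2s}\leq Ck\delta$ and $\|Z\|_{2s}\leq C\varrho$. By (\ref{rho}), $\|I-\eta A\|_{op}\leq1-3\eta\mu/4$, and
\[
\|v_{k-1}\|_{2s}\leq\|\widetilde v_{k-1}\|_{2s}\leq\lambda\|v_k\|_{2s}+Ck\varrho .
\]
Since $\sum_{l\geq k}l\lambda^{l-k}\leq Ck$, both $\|v_k\|_{2s}$ and $\|\widetilde v_{k-1}\|_{2s}$ are at most $Ck\varrho$ for $1\leq k\leq K$. This proves (\ref{n1}).

\medskip
\noindent\textbf{Bounding the remainders.} Put $e_k:=v_{k-1}-\widetilde v_{k-1}-\eta\mathcal R(x,v_k)$. From (\ref{fd}) and the inequality $\|\Pi_\rho(y)-y\|\leq\rho^{1-s}\|y\|^s$, we get $\|e_k\|_2\leq C(k\varrho)^s$. As $\sum_jc_j'=0$, the vector $\zeta_k$ is the batch mean of $\sum_jc_j'\big(\xi(\cdot,\theta+jv_k)-\xi(\cdot,m)\big)$. So \textbf{(H4)} gives
\[
\|\zeta_k\|_2\leq Ck\delta\,\big\|(r+\|v_k\|)^\beta\big\|_2\leq C(k\varrho)^{1+\beta}.
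\]

\noindent\textbf{Conclusion.} Iterating $v_{k-1}=(I-\eta A)v_k+\eta Z-\eta\zeta_k+e_k$ yields
\[
v_0=A^{-1}Z-(I-\eta A)^KA^{-1}Z+\sum_{k=1}^K(I-\eta A)^{k-1}(e_k-\eta\zeta_k).
\]
Put $\zeta:=\eta\sum_k(I-\eta A)^{k-1}\zeta_k$. This vector is centered, and $\|\zeta\|_2\leq C\varrho^{1+\beta}$. Since $Z=\Phi(\theta)+\overline\xi(\theta)$, \textbf{(H2)} and (\ref{defQ}) give
\[
\New(\theta)-m=Q(x)-A^{-1}\overline\xi(\theta)+\zeta+e,\qquad\|e\|_2\leq C\varrho^s .
\]
Taking expectations proves (\ref{n2}). Finally, $\|Q(x)\|\leq Cr^2$ and $\|A^{-1}\overline\xi(\theta)-\Gamma^{-1}\overline\xi(m)\|_2\leq C\delta(r^\beta+r)$. As $\min(s,2)\geq1+\beta$, this proves (\ref{n3}).
\end{proof}

\begin{lem}\label{lemblock}
For a block of level $\ell\geq0$, let $\overline\xi$ be the mean of $\xi(\cdot,m)$ over its middle, and define $W_\ell$ by
\begin{equation}\label{decY}
Y_\ell=m-\Gamma^{-1}\overline\xi+W_\ell .
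\end{equation}
Then $\|Y_\ell\|\leq C$, $\ \|\E W_\ell\|^2\leq C(\omega2^{-\ell})^s$ and $\|W_\ell\|_2^2\leq C(\omega2^{-\ell})^{1+\beta}$.
\end{lem}

\begin{proof}
The claims are clear if $2^\ell<\omega$. Otherwise $\omega2^{-\ell}=\delta^2$, and $Y_\ell$ is bounded because $\|\theta_0\|\leq1$ and $\|\New(\theta)-\theta\|\leq\rho$. We prove by induction on $t\leq\lceil\log_2s\rceil$ that
\begin{equation}\label{induc}
\|Y^{(t)}-m\|_{2s}\leq C\delta\qquad\text{and}\qquad\|\E Y^{(t)}-m\|\leq C\delta^{\min(2^t,s)} .
\end{equation}
For $\|h\|\leq1$, \textbf{(H2)} and \textbf{(H3)} give $\|\Phi(h)\|\leq(q+1)L\|h-m\|$. With \textbf{(H1)}, it follows that $\|h-m-\eta\Phi(h)\|\leq\lambda\|h-m\|$. Hence $\|\theta_{k-1}-m\|_{2s}\leq\lambda\|\theta_k-m\|_{2s}+Ck\delta$, and
\[
\|\theta_0-m\|_{2s}\leq\lambda^K+C\delta\sum_{k\geq1}k\lambda^{k-1}\leq C\delta .
\]
This is (\ref{induc}) for $t=0$.

Suppose that (\ref{induc}) holds for $t$, and put $x_j:=(V_1+\dots+V_j)/j-m$, so that $\|x_j\|_{2s}\leq C\delta$. We apply Lemma \ref{lemnewton} conditionally on $V_1,\dots,V_q$. The first bound for $t+1$ follows from (\ref{n1}). For the second, expand $Q_l(x_j,\dots,x_j)$ by multilinearity, and group the indices according to the partition $\pi$ of $\{1,\dots,l\}$ that records which of them coincide. We obtain
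\[
\E[Q_l(x_j,\dots,x_j)]=\sum_\pi\frac{j(j-1)\cdots(j-|\pi|+1)}{j^l}\,M_\pi ,
\]
where $M_\pi$ does not depend on $j$. This is a polynomial in $1/j$ of degree at most $l-1\leq q-1$. Its constant term comes from the partition into singletons, and equals $Q_l(\E x_1,\dots,\E x_1)$. Therefore $\sum_jc_j\E[Q(x_j)]=Q(\E Y^{(t)}-m)$. Since $\sum_jc_j=1$, (\ref{n2}) gives
\[
\|\E Y^{(t+1)}-m\|\leq C\|\E Y^{(t)}-m\|^2+C\delta^s,
\]
which completes the induction. For $t=\lceil\log_2s\rceil$ we get $\|\E W_\ell\|\leq C\delta^s$. Applying (\ref{n3}) to the last step (\ref{jack}) and using $1+\beta\leq s$, we get $\|W_\ell\|_2\leq C\sum_j(\|x_j\|_{2s}+\delta)^{1+\beta}\leq C\delta^{1+\beta}$.
\end{proof}

\subsection{Proof of Theorems \ref{theosym} and \ref{theorec}}

We start with some properties of the series (\ref{defR}) and (\ref{defD}). Note that $T_0=n$ and that $(T_\ell)$ is non-increasing.

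\begin{lem}\label{lemalloc}
We have $R\asymp1/n+D$, $\ D\geq p/(2n^2)$, and
\begin{equation}\label{alloc}
\sum_{\ell=0}^{\ell^*}2^{-\beta\ell}\Big(\frac1{T_\ell}-\frac1n\Big)+\frac{2^{-\beta\ell^*}}{n}+2^{-s\ell^*}\leq CD .
\end{equation}
\end{lem}

\begin{proof}
Clearly $R\geq1/(n+1)$ and $D\leq C/n+R$. Separating the levels with $T_\ell\geq n/2$ from the others gives $R\leq C/n+2D$. Next,
\[
n^2D\geq\sum_{\ell\geq0}2^{-\beta\ell}(n-T_\ell)=\sum_{i=1}^pn_i\sum_{\ell\,:\,2^\ell>n_i}2^{-\beta\ell}\geq\sum_{i=1}^p\frac{n_i}{(2n_i)^\beta}\geq\frac p2 .
\]
For $\ell\leq\ell^*$, we have $T_\ell\geq n/2$ or $2^{\beta\ell}T_\ell\geq2^{s\ell}$. In both cases, $2^{-\beta\ell}(1/T_\ell-1/n)=(1-T_\ell/n)/(2^{\beta\ell}T_\ell)$ is at most twice the term of index $\ell$ of $D$. For $\ell=\ell^*+1$ both inequalities fail, so the corresponding term of $D$ is at least $\frac14(2^{-\beta\ell}/n+2^{-s\ell})$. This proves (\ref{alloc}).
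\end{proof}

Since $\E[\|m_n^*-m\|^2]\leq C/n$, it only remains to bound the distances to $m_n^*$.

\medskip
\noindent\textbf{Bounding $\E[\|\check m_n-m_n^*\|^2]$.} Put $\pi_{i,\ell}:=n_i\mathbf 1_{\{n_i\geq2^\ell\}}/T_\ell$ for $\ell\leq\ell^*$, $\pi_{i,\ell^*+1}:=0$, and $u_{i,\ell}:=\pi_{i,\ell}-\pi_{i,\ell+1}$. Summation by parts in (\ref{defcheck}) gives $\check m_n=\sum_i\sum_{\ell\leq\ell^*}u_{i,\ell}U_{i,\ell}$, where $u_{i,\ell}=0$ if $n_i<2^\ell$. Moreover,
\[
\sum_{\ell\leq\ell^*}u_{i,\ell}=\frac{n_i}{n},\qquad\sum_{i=1}^pu_{i,\ell}=\mathbf 1_{\{\ell=\ell^*\}},\qquad\sum_{i=1}^p|u_{i,\ell}|\leq2 .
\]
Every observation of machine $i$ lies in the middle of the same number of arcs. Averaging (\ref{decY}) over the arcs therefore gives
\[
U_{i,\ell}=m-\frac1{n_i}\sum_{k=1}^{n_i}\Gamma^{-1}\xi(X_{i,k},m)+\overline W_{i,\ell},\qquad\text{hence}\qquad\check m_n-m_n^*=\sum_{i,\ell}u_{i,\ell}\overline W_{i,\ell},
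\]
where $\overline W_{i,\ell}$ is the mean of $W_\ell$ over the arcs. The expectation of the last sum is $\E W_{\ell^*}$, whose squared norm is at most $C2^{-s\ell^*}\leq CD$.

An arc meets at most $2^{\ell+1}$ arcs and is independent of the others. Thus $\Var(\overline W_{i,\ell})\leq2^{\ell+1}\|W_\ell\|_2^2/n_i\leq C2^{-\beta\ell}/n_i$. By independence between machines and Minkowski's inequality within each machine,
\[
\Var(\check m_n-m_n^*)\leq C\sum_{0\leq j\leq\ell\leq\ell^*}2^{-\beta(j+\ell)/2}\sum_{i=1}^p\frac{|u_{i,j}u_{i,\ell}|}{n_i}.
\]
Put $\vartheta_j:=1/T_{j+1}-1/T_j$ for $j<\ell^*$, and $\vartheta_{\ell^*}:=1/T_{\ell^*}$. For $j=\ell$, the inner sum equals $\vartheta_j$. This is immediate if $j=\ell^*$, and otherwise follows from $(T_j-T_{j+1})/T_j^2+T_{j+1}\vartheta_j^2=\vartheta_j$. For $j<\ell$, only machines with $n_i\geq2^{j+1}$ contribute. They satisfy $|u_{i,j}|=n_i\vartheta_j$, so the inner sum is at most $2\vartheta_j$. Summing over $\ell$ and using $\vartheta_j\leq1/T_{j+1}-1/n$ for $j<\ell^*$, we conclude from (\ref{alloc}) that
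\[
\Var(\check m_n-m_n^*)\leq C\sum_{j\leq\ell^*}2^{-\beta j}\vartheta_j\leq CD .
\]
This proves Theorem \ref{theosym}.

\medskip
\noindent\textbf{Decomposition of $\widehat m_n-m_n^*$.} If $\ell^*<\ell_0$, the error is $\E[\|m_n^*\|^2]\leq C\leq C2^{s\ell_0}D$ by (\ref{alloc}). Suppose that $\ell^*\geq\ell_0$. The linear terms of (\ref{decY}) cancel in $\Delta_\ell$, so $\Delta_\ell=W_\ell-\frac12(W_{\ell-1}'+W_{\ell-1}'')$. Put $\Delta_{\ell_0}:=W_{\ell_0}$. Then $\|\Delta_\ell\|_2^2\leq C(\omega2^{-\ell})^{1+\beta}$ for all $\ell\geq\ell_0$.

Let $\mathcal I$ be the union of the middles of the blocks of level $\ell_0$. Let $\overline\xi_{\mathcal I}$ and $\overline\xi_n$ be the means of $\xi(\cdot,m)$ over $\mathcal I$ and over the whole sample. Then
\begin{equation}\label{dechat}
\widehat m_n-m_n^*=\Gamma^{-1}\big(\overline\xi_n-\overline\xi_{\mathcal I}\big)+\sum_{\ell=\ell_0}^{\ell^*}\overline\Delta_\ell .
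\end{equation}

\noindent\textbf{Bounding the first term of (\ref{dechat}).} Its second moment is at most $C(1/|\mathcal I|-1/n)$. Let $T'$ be the number of observations that belong to blocks of level $\ell_0$. Then $T'\geq T_{\ell_0}/2$ and $n-T'\leq2^{\ell_0}p$. By Lemma \ref{lemalloc},
\[
\frac1{T'}-\frac1n\leq\frac{2(n-T')}{nT_{\ell_0}}\leq\frac{2^{\ell_0+1}p}{n^2}+2\Big(\frac1{T_{\ell_0}}-\frac1n\Big)\leq C2^{\ell_0}D .
\]
Since $|\mathcal I|=(1-2\nu/\omega)T'$ and $\omega\geq4\nu$, we get $1/|\mathcal I|-1/n\leq4\nu/(\omega n)+C2^{\ell_0}D$.

\medskip
\noindent\textbf{Bounding the second term of (\ref{dechat}).} Its expectation telescopes to $\E W_{\ell^*}$, whose squared norm is at most $C\omega^sD$. There are at least $T_\ell/2^{\ell+1}$ blocks of level $\ell$. They are independent, and machine $i$ holds at most $n_i/2^\ell$ of them. So the contribution of machine $i$ to $\overline\Delta_\ell$ has standard deviation at most
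\[
C\,\omega^{(1+\beta)/2}\ \frac{\sqrt{n_i}\ 2^{-\beta\ell/2}}{T_\ell}\ \mathbf 1_{\{n_i\geq2^\ell\}} .
\]
We add these bounds over $\ell$, square, and sum over the independent machines:
\[
\Var\Big(\sum_{\ell=\ell_0}^{\ell^*}\overline\Delta_\ell\Big)\leq C\omega^{1+\beta}\sum_{\ell_0\leq j\leq\ell\leq\ell^*}\frac{2^{-\beta(j+\ell)/2}\,T_\ell}{T_jT_\ell}\leq C\omega^{1+\beta}\sum_{j=\ell_0}^{\ell^*}\frac{2^{-\beta j}}{T_j}\leq C\omega^{1+\beta}\Big(D+\frac{2^{-\beta\ell_0}}{n}\Big).
\]
As $\omega\leq2^{\ell_0}$ and $1+\beta\leq\min(s,2)$, Theorem \ref{theorec} follows.

\subsection{Proof of Theorem \ref{theolow}}

In this subsection, constants depend only on $s$ and $\beta$. Let $J$ be the smallest integer with $256^J>n$, and put
\[
t_j:=256^j=2^{8j},\qquad r_j:=t_j^{-1/2}=16^{-j},\qquad1\leq j\leq J .
\]
Taking $C_0$ large ensures that $d':=d-J\geq d/2$. We write $h=(y,x)\in\R^{d'}\times\R^J$. The coordinate $x_j$ of the minimizer will be determined by one of exponentially many perturbations of width $r_j$. Machines with fewer than $t_j$ observations will be unable to tell which one.

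\medskip
\noindent\textbf{A tree of perturbations.} By the Varshamov--Gilbert bound, there is a set $\mathcal U\subset\{\pm1/\sqrt{d'}\}^{d'}$ of at least $e^{d'/8}$ unit vectors with mutual distances at least $1$. For a word $w=(w_1,\dots,w_j)\in\mathcal U^j$ of length $|w|=j\in\{1,\dots,J\}$, put $z_w:=\sum_{l\leq j}r_lw_l$. The \emph{ball} of $w$ is the closed ball of $\R^{d'}$ with center $z_w$ and radius $r_j/3$. Its \emph{core} is the concentric open ball of radius $r_j/4$, and its \emph{shell} is the ball minus the core.

Two words that differ only in their last letter have disjoint balls. Since $\frac43r_{j+1}<r_j/4$, the ball of a one-letter extension of $w$ lies in the core of $w$. Consequently, words of the same length have disjoint balls, and all the shells are pairwise disjoint. For $u\in\mathcal U^J$, the point $z_u$ lies in the core of every prefix $u|j:=(u_1,\dots,u_j)$.

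Let $\chi(y)$ be a fixed smooth function of $\|y\|^2$, equal to $1$ for $\|y\|\leq1/4$ and to $0$ for $\|y\|\geq1/3$. The operator norms of its derivatives are bounded independently of the dimension. Let $f:\R\to\R$ be smooth and compactly supported, with $f(t)=t$ on $[-2,2]$. For $|w|=j$, define
\[
\psi_w(y,x):=r_j\,f\Big(\frac{x_j}{r_j}\Big)\,\chi\Big(\frac{y-z_w}{r_j}\Big).
\]

\begin{lem}\label{lembump}
Let $\gamma>0$, $l:=\lceil\gamma\rceil-1$, and $\Psi:=\sum_wa_w\nabla\psi_w$ with $|a_w|\leq r_{|w|}^\gamma$. Then $\Psi$ and its derivatives up to order $l$ are bounded by $C_\gamma$, and $\Psi^{(l)}$ is $(\gamma-l)$-H\"older with constant $C_\gamma$, where $C_\gamma$ depends only on $\gamma$.
\end{lem}

\begin{proof}
Let $\Psi_j$ be the sum over the words of length $j$. Their supports are disjoint, so $\|\Psi_j^{(k)}\|_{op}\leq C_\gamma r_j^{\gamma-k}$ for $k\leq l+1$. Summing over $j$ for $k\leq l<\gamma$ gives the first claim. If $\gamma$ is not an integer, the second follows from
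\[
\sum_j\min\big(r_j^{\gamma-l},\,r_j^{\gamma-l-1}\|h-h'\|\big)\leq C_\gamma\|h-h'\|^{\gamma-l}.
\]
If $\gamma$ is an integer, it suffices to bound $\Psi^{(\gamma)}$ at each point $(y,x)$. The point $y$ lies in at most one shell, and the corresponding $\Psi_j$ contributes at most $C_\gamma$. Near $(y,x)$, every other $\Psi_j$ is the gradient of a function of $x_j$ alone. Together, these terms contribute a diagonal multilinear map with coefficients bounded by $C_\gamma$, whose norm is therefore at most $C_\gamma$.
\end{proof}

\noindent\textbf{The family of problems.} For a small constant $\kappa\in(0,1]$, put
\[
\tau_j:=\kappa\,r_j^\beta,\qquad\alpha_j:=\tfrac12\big(t_j^{s-\beta}+T_{8j}\big)^{-1/2}.
\]
Then $\alpha_j\leq1/2$ and $\tau_j\alpha_j\leq\kappa r_j^s$. An observation is $X=(V,(S_w)_w)$, with $V\in\R^{d'}$ and $S_w\in\{\pm1\}$, and the loss is
\[
g(X,h):=\frac12\|h-(V,0)\|^2-\sum_w\tau_{|w|}S_w\,\psi_w(h).
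\]
The family $\mathcal P$ is indexed by a word $u\in\mathcal U^J$ and by signs $(\sigma_w)_w$. Under the corresponding law, $V$ and the $S_w$ are all independent, with
\[
V\sim\mathcal N\Big(z_u,\frac{32}{d'}I\Big),\qquad\E[S_w]=\alpha_{|w|}\sigma_w .
\]
Thus $\Phi(h)=h-(z_u,0)-\sum_w\tau_{|w|}\alpha_{|w|}\sigma_w\nabla\psi_w(h)$.

We apply Lemma \ref{lembump} three times. With $\gamma=1$, it allows us to fix $\kappa$ so that the Hessian of $G$ has its spectrum in $[1/2,3/2]$ everywhere. If $\beta=1$, the same holds for each $g(X,\cdot)$. With $\gamma=s$, the lemma and Taylor's formula give \textbf{(H2)}. With $\gamma=\beta$, it shows that $h\mapsto\xi(X,h)+(V-z_u,0)$ is bounded and $\beta$-H\"older, uniformly in $X$. Since $\|V-z_u\|_{2s}\leq C$, this gives \textbf{(H3)} and \textbf{(H4)}.

Near any point $(z_u,x)$ with $|x_j|\leq r_j$ for all $j$, the loss equals $\frac12\|h-(V,0)\|^2-\sum_j\tau_jS_{u|j}\,x_j$. Hence $\Gamma=I$ and
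\begin{equation}\label{targets}
m=\big(z_u,(\tau_j\alpha_j\sigma_{u|j})_{j\leq J}\big),\qquad m_n^*=\big(\overline V,(\tau_j\overline S_{u|j})_{j\leq J}\big),
\end{equation}
where the bars denote means over the $n$ observations. In particular $\|m\|\leq1$, so \textbf{(H1)} holds.

\medskip
\noindent\textbf{What the small machines can transmit.} From now on, the letters of $u$ and the signs $\sigma_w$ are drawn independently and uniformly, and we bound the average risks from below. Fix $j$, and condition on the letters $u_l$, $l\neq j$. Call machine $i$ \emph{large} if $n_i\geq t_j$, and \emph{small} otherwise.

For $v\in\mathcal U$ and $w=(u_1,\dots,u_{j-1},v)$, the \emph{column} $\mathcal C_v$ consists of $\sigma_w$ and the $n$ observed values of $S_w$. Let $\mathcal C_v^+$ be the part of the column observed by the large machines. It contains $T_{8j}$ values. The columns are independent and identically distributed, and $(\mathcal C,\mathcal C^+)$ denotes a generic one. Put
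\[
\Lambda:=e^{d'/32},\qquad\varepsilon:=\frac{3n}{\Lambda}+\sqrt{\frac{nb}{\Lambda}},
\]
and note that $\Lambda\geq2$ when $C_0$ is large.

\begin{lem}\label{lemhide}
Let $F$ be a function of a column with values in $[-1,1]$, and let $\widetilde F$ be any real function of the messages and the seed. Then
\[
\E\big[(\widetilde F-F(\mathcal C_{u_j}))^2\big]\geq\E\big[\Var(F(\mathcal C)\,|\,\mathcal C^+)\big]-4\varepsilon .
\]
\end{lem}

\begin{proof}
We may assume that $|\widetilde F|\leq1$, so that the squared error lies in $[0,4]$. We modify the experiment twice, at a total cost of at most $\varepsilon$ in total variation.

\emph{First modification.} Let $i$ be a small machine, and let $\mathbb P_{i,v}$ be the law of its $n_i$ vectors $V$ when $u_j=v$. Let $\mathbb Q_i$ be the same law with the mean $z_u$ replaced by $\sum_{l\neq j}r_lu_l$, which does not depend on $v$. The Gaussian likelihood ratio $\varphi:=d\mathbb P_{i,v}/d\mathbb Q_i$ satisfies
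\[
\int\varphi\,d\mathbb P_{i,v}=\exp\big(n_ir_j^2d'/32\big)\leq\Lambda,\qquad\text{so that}\qquad\mathbb P_{i,v}(\varphi>\Lambda^2)\leq1/\Lambda .
\]
Draw a \emph{pool} of $\lceil\Lambda^3\rceil$ independent samples from $\mathbb Q_i$, independently of everything else. Given $u_j=v$, scan the pool and accept each member with probability $\Lambda^{-2}\varphi\,\mathbf 1_{\{\varphi\leq\Lambda^2\}}$. Select the first accepted member, or the first member of the pool if none is accepted.

Each trial succeeds with probability at least $1/(2\Lambda^2)$, so all of them fail with probability at most $e^{-\Lambda/2}\leq2/\Lambda$. Given success, the selected member has the law $\mathbb P_{i,v}$ conditioned on $\{\varphi\leq\Lambda^2\}$. Its law is thus within $3/\Lambda$ of $\mathbb P_{i,v}$ in total variation. We replace the vectors $V$ of every small machine by its selected member. Given $u$, the vectors $V$ are independent across machines and independent of all the signs. So the joint law of the parameters, the data and the seed changes by at most $3n/\Lambda$.

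\emph{Second modification.} Let $\mathcal O$ consist of the seed, the pools, all the $\mathcal C_v^+$, and all the variables $\sigma_w$ and $S_w$ that belong to none of the columns $\mathcal C_v$. Let $\mathcal M$ be the list of the messages that each small machine would send with each member of its pool, using its actual variables $S_w$. This list has at most $2\Lambda^3nb$ bits. Given $\mathcal O$, the columns are independent, and the conditional law of $\mathcal C_v$ is its law given $\mathcal C_v^+$. The conditional mutual informations therefore satisfy
\[
\sum_{v\in\mathcal U}I(\mathcal C_v;\mathcal M\,|\,\mathcal O)\leq I\big((\mathcal C_v)_{v\in\mathcal U};\mathcal M\,|\,\mathcal O\big)\leq2\Lambda^3nb .
\]
The letter $u_j$ is uniform on at least $\Lambda^4$ values, and it is independent of $(\mathcal O,\mathcal M,(\mathcal C_v)_v)$. Hence $I(\mathcal C_{u_j};\mathcal M\,|\,\mathcal O,u_j)\leq2nb/\Lambda$. Let $\mathcal C'$ be a new column drawn from the conditional law given $\mathcal C_{u_j}^+$. By Pinsker's inequality, the laws of $(u_j,\mathcal O,\mathcal M,\mathcal C_{u_j})$ and $(u_j,\mathcal O,\mathcal M,\mathcal C')$ are within $\sqrt{nb/\Lambda}$ of each other.

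All the messages can be generated from $(u_j,\mathcal O,\mathcal M)$ and independent randomness. For a small machine, one performs the selection and reads the message in $\mathcal M$. For a large machine, one draws its vectors $V$ and reads its variables $S_w$ in $\mathcal O$. It follows that replacing $F(\mathcal C_{u_j})$ by $F(\mathcal C')$ changes the mean squared error by at most $4\sqrt{nb/\Lambda}$. Finally, $\widetilde F$ and $\mathcal C'$ are independent given $\mathcal C_{u_j}^+$, so $\E[(\widetilde F-F(\mathcal C'))^2]\geq\E[\Var(F(\mathcal C)\,|\,\mathcal C^+)]$.
\end{proof}

\noindent\textbf{Bounding the conditional variances.} Write $T=T_{8j}$ and $\alpha=\alpha_j$. Let $\sigma$ be the sign of the generic column, and let $\overline S$ be the mean of its $n$ values. Let $P_\pm$ be the law of $\mathcal C^+$ given $\sigma=\pm1$. The Kullback--Leibler divergence between these two laws is $T\alpha\log\frac{1+\alpha}{1-\alpha}\leq4T\alpha^2\leq1$. Summing over the values of $\mathcal C^+$ and using Pinsker's inequality,
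\begin{equation}\label{var1}
\E\big[\Var(\sigma\,|\,\mathcal C^+)\big]=\sum\frac{2P_+P_-}{P_++P_-}\geq\sum\min(P_+,P_-)\geq1-\frac1{\sqrt2}\geq\frac14 .
\end{equation}
Put $\phi:=1-T/n$. Conditioning further on $\sigma$ gives
\[
\E\big[\Var(\overline S\,|\,\mathcal C^+)\big]=\frac{\phi(1-\alpha^2)}{n}+\phi^2\alpha^2\,\E\big[\Var(\sigma\,|\,\mathcal C^+)\big]\geq\frac{3\phi}{4n}+\frac{\phi^2\alpha^2}{4}.
\]
Since $4T\alpha^2\leq1$, we have $4\phi\alpha^2=4\phi^2\alpha^2+4\phi\alpha^2T/n\leq4\phi^2\alpha^2+\phi/n$. Therefore
\begin{equation}\label{var2}
\E\big[\Var(\overline S\,|\,\mathcal C^+)\big]\geq\frac1{16}\Big(1-\frac Tn\Big)\Big(\frac1n+4\alpha^2\Big).
\end{equation}

\noindent\textbf{Conclusion.} Let $R_\ell$ and $D_\ell$ be the terms of index $\ell$ in (\ref{defR}) and (\ref{defD}). For each $j$, apply Lemma \ref{lemhide} with $\widetilde F$ equal to the coordinate $x_j$ of $\widetilde m$ divided by $\tau_j$. Take first $F=\alpha_j\sigma$, and then $F=\overline S$. We have $\tau_j^2=\kappa^2t_j^{-\beta}$ and $4\tau_j^2\alpha_j^2=\kappa^2R_{8j}$. So (\ref{targets}), (\ref{var1}) and (\ref{var2}) give
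\[
\E\big[\|\widetilde m-m\|^2\big]\geq\frac{\kappa^2}{16}\sum_{j=1}^JR_{8j}-C\varepsilon,\qquad\E\big[\|\widetilde m-m_n^*\|^2\big]\geq\frac{\kappa^2}{16}\sum_{j=1}^JD_{8j}-C\varepsilon .
\]
As $(T_\ell)$ is non-increasing, $R_\ell\leq2^{8s}R_{8j}$ and $D_\ell\leq2^{8s}D_{8j}$ whenever $8j-8\leq\ell\leq8j$. For $\ell\geq8J$ we have $T_\ell=0$, and both sequences decrease geometrically. Hence $R\leq C\sum_jR_{8j}$ and $D\leq C\sum_jD_{8j}$.

Finally, $R$ and $D$ are at least $1/(2n^2)$, while $\Lambda\geq(2nb)^{C_0/64}$. For $C_0$ large enough, $C\varepsilon$ is therefore at most half of each main term. The maximum over $\mathcal P$ is at least the average, which proves the theorem.

\subsection{Proof of Theorem \ref{theoeff}}

Suppose that $nD\to0$. Theorem \ref{theosym} shows that $\check m_n$ is efficient. For $\widehat m_n$, let $\ell_0\to\infty$ so slowly that $2^{s\ell_0}nD\to0$, and then let $\omega\to\infty$ so slowly that $\omega^22^{-\beta\ell_0}\to0$. Efficiency follows from Theorem \ref{theorec}. For a fixed problem, the central limit theorem for independent, identically distributed, square integrable vectors of $H$ applies to $\sqrt n(m_n^*-m)$, and Slutsky's lemma gives the limit law. The converse is the second inequality of Theorem \ref{theolow}.

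\end{document}
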